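\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\Enc}{\mathrm{Encode}}
\newcommand{\Dec}{\mathrm{Decode}}
\newcommand{\KGen}{\mathrm{KeyGen}}
\newcommand{\pk}{\mathrm{pk}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\signs}{\{\pm1\}}
\newcommand{\Dpk}{\mathcal{D}^{\pk}_{p,\varepsilon}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}

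\title{One Symbol of Delay Removes the Deletion Ceiling for Binary\\
Public-Key Pseudorandom Codes, under Near-Exponential LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pseudorandom code (PRC) corrects errors for the holder of a secret key and
looks uniformly random to everyone else. Dehmel and Li proved that a binary,
multi-bit, uniquely decodable public-key PRC cannot tolerate a deletion
fraction above $0.2074$ if the channel reads the public key and the codeword.
We consider efficient channels with \emph{one symbol of delay}. They know the
public key and all earlier symbols, but act on each symbol before reading it.

Assume that constant-noise LPN in dimension $k$, with $k^{1+\alpha}$ samples
for some $\alpha>0$, is $2^{\omega(k/\log k)}$-hard. For all constants
$\delta+2\sigma<1$ we construct a binary public-key PRC of constant rate that
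corrects a $\delta$ fraction of deletions and a $\sigma$ fraction of flips made
by any such channel. No code can do this when $\delta+2\sigma>1$. In
particular, every fraction below $1$ of worst-case oblivious deletions can be
corrected, where earlier binary public-key PRCs handled only random deletions
or a vanishing fraction of edits. We also prove, unconditionally, that a
channel which reads each symbol just before acting on it imposes a ceiling of
$1/3$. The construction is asymptotic, and its security is only slightly
superpolynomial.
\end{abstract}

\section{Introduction}\label{sec:intro}

Christ and Gunn~\cite{CG} defined \emph{pseudorandom codes} (PRCs) in order to
watermark the output of generative models. No efficient observer can tell the
codewords of a PRC from uniform strings, but the holder of the secret key can
decode them after corruption. Deletions are among the most natural corruptions
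of text, and they are especially awkward for a PRC. Ordinary deletion codes
regain synchronisation from markers, buffers or a fixed synchronisation string,
and each of these would be visible to the observer.

Two recent results limit what can be hoped for over the binary alphabet. Dehmel
and Li~\cite{DL} showed that a channel holding the public key and the codeword
defeats unique decoding of any multi-bit PRC once the deletion fraction exceeds
$1-\gamma_2<0.2074$, where $\gamma_2$ is the Chv\'atal--Sankoff constant. They
noted that their attack says nothing about oblivious channels, and asked for
deletion bounds in other models. Wang, Wang, Yu, and Zheng~\cite{WWYZ} then
showed that PRCs for substitutions or random deletions cannot be converted, in
a fully black-box way, into PRCs for any constant fraction of oblivious
deletions. We ask whether a public-key PRC can survive a constant fraction of
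worst-case deletions at all, and how much of the codeword a channel has to see
before a ceiling appears.

\subsection{Our results}

Call a channel \emph{delayed} if it decides whether to keep, flip or delete the
symbol $x_j$ from the public key and $x_1,\dots,x_{j-1}$. Assume that
constant-noise LPN with $k^{1+\alpha}$ samples is $2^{\omega(k/\log k)}$-hard
(Assumption~\ref{ass:lpn}). For all constants $\delta,\sigma\ge0$ with
\[
\delta+2\sigma<1,
\]
we construct a sound binary public-key PRC of constant rate that is robust
against every efficient delayed channel making at most $\delta n$ deletions and
$\sigma n$ flips (Theorem~\ref{thm:main}). For any $\varepsilon>0$ fixed in
advance, the channel may also finish with $n^{1-\varepsilon}$ arbitrary edits
chosen after reading the whole codeword. The region is optimal up to its
boundary (Proposition~\ref{prop:margin}).

The delay cannot be removed. If the channel may read $x_j$ before deciding
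whether to delete it, then no binary multi-bit public-key PRC uniquely decodes
a deletion fraction above $1/3$ (Theorem~\ref{thm:online}). Under our
assumption, one symbol of information therefore moves the deletion threshold
from $1$ to at most $1/3$.

The construction arranges that searching for an alignment is much cheaper than
solving LPN. The encoder writes a noisy linear codeword of length $m=Kt$ into
the biases of $m$ consecutive windows. Here $t$ is logarithmic in the security
parameter, $K$ is a small power of $t$, and the window length is chosen at
random from $K^5$ scales. At most scales, any deletion pattern has nearly
constant density across $m$ consecutive windows. The decoder therefore needs to
try only $2^t$ alignments. Our \emph{Alignment Lemma} (Lemma~\ref{lem:align})
shows that, against a delayed channel, one of them often retains a constant
correlation with the codeword. A secret parity check of weight $t$ detects this
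correlation at cost $2^{O(t)}$. Such a check can be hidden in a code of
dimension $\Theta(t\log K)$, and the factor $\log K$ is what separates the
attacker from the decoder.

\subsection{Related work}\label{sec:related}

Christ and Gunn~\cite{CG} handle independent random deletions by writing each
bit as the majority of a long window. Their decoder relies on the predictable
drift of that channel. Huang, Li, Mao, and Zhou~\cite{HLMZ} give binary
public-key PRCs for $n^{1-\varepsilon}$ edits and pose a constant fraction as
an open problem. Their rate is higher than ours and their assumption is milder.
Golowich and Moitra~\cite{GM} tolerate a constant fraction of edits over
alphabets of polynomial size. In the secret-key setting, one-way functions
suffice for $o(n)$ edits~\cite{WWYZ}, and Christ, Golowich, Gunn, Moitra, and
Wichs~\cite{CGGMW} tolerate a small constant fraction of fully adversarial
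binary edits under the permuted codes conjecture. That last result is
incomparable with ours. To our knowledge, no earlier binary PRC tolerates a
constant fraction of worst-case oblivious deletions either with a public
encoder or from LPN. The separation of~\cite{WWYZ} does not cover our
construction, which uses the quantitative hardness of LPN at polylogarithmic
lengths and is not a generic transformation.

Without pseudorandomness, Guruswami and Li~\cite{GL} proved that positive-rate
codes exist for every fraction below $1$ of oblivious deletions. Dey, Jaggi,
Langberg, and Sarwate~\cite{DJLS} found that one bit of delay changes the
capacity of adversarial erasure channels. Jeong and Pernice~\cite{JP} showed
that uniformly random codes have positive rate on every random deletion
channel. The payload code of Section~\ref{sec:rate} is in the same spirit.

Several ingredients are borrowed. Sparse parity checks hidden statistically in
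an LPN matrix, and the encoding of bits in window biases, come from~\cite{CG}.
The positivity identity in Lemma~\ref{lem:check} is a version of one due to
Alrabiah, Ananth, Christ, Dodis, and Gunn~\cite{AACDG}.
Lemma~\ref{lem:regular} is a standard energy-increment argument, of the kind
used for deletions in~\cite{GHL}. Raising the rate by scattering a protected
seed through a pseudorandom payload follows~\cite{GS,CG,HLMZ}.
Theorem~\ref{thm:online} uses the coupling of~\cite{DL}.

\section{Preliminaries and combinatorial input}\label{sec:prelim}

\subsection{Adversarial channel models}\label{sec:model}

We write words over $\signs$ and take logarithms to base two. An adversary is
\emph{efficient} if it is a family of randomised circuits of size polynomial in
the security parameter $\lambda$. No channel receives the secret key.

\begin{definition}[Delayed channels and the class $\Dpk$]\label{def:class}
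A \emph{delayed channel} processes $x\in\signs^n$ from left to right. At step
$j$ it chooses an action $a_j\in\{0,1,-1\}$ as a function of its coins, the
public key and $x_1,\dots,x_{j-1}$. It deletes $x_j$ if $a_j=0$, and emits
$a_jx_j$ otherwise. Its \emph{margin} on an interval is the average of the
$a_j$ over that interval.

For $p,\varepsilon\in(0,1]$, the class $\Dpk$ consists of the efficient
channels with the following two stages. The first is a delayed channel whose
margin on the whole word is always at least $p$. The second, which knows all of
$x$, applies at most $n^{1-\varepsilon}$ insertions, deletions and
substitutions to the output of the first.
\end{definition}

A channel making at most $\delta n$ deletions and $\sigma n$ flips has margin
at least $1-\delta-2\sigma$. Every fixed pattern of deletions and flips is an
efficient delayed channel. We call a channel \emph{online} if $a_j$ may also
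depend on $x_j$. The \emph{image} of an interval is the string emitted while
that interval is processed.

\begin{lemma}[Uniform output]\label{lem:uniform}
Run a delayed channel on a uniform word, independent of its coins and of the
public key, and append fresh uniform symbols to the output. For each $j\ge0$,
the symbols that follow the image of $[1,j]$ are independent and uniform.
\end{lemma}
\begin{proof}
Treat the appended symbols as further inputs with action $1$. Whether step $j'$
produces the next output symbol is decided before $x_{j'}$ is read. Given that
it does, and given the past, $a_{j'}x_{j'}$ is uniform.
\end{proof}

\subsection{Definitions and notation}\label{sec:definitions}

An event holds \emph{with overwhelming probability} if it fails with
probability $\negl(\lambda)$. For $y,y'\in\mathbb R^m$ we use the normalised
inner product $\langle y,y'\rangle:=\frac1m\sum_iy_iy_i'$.

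\begin{definition}[Public-key PRC~\cite{CG}]\label{def:prc}
A binary \emph{public-key PRC} consists of probabilistic polynomial-time
algorithms $\KGen$, $\Enc$ and $\Dec$. Here $\KGen(1^\lambda)$ outputs
$(\sk,\pk)$, $\Enc(\pk,M)$ outputs a word of length $n=\poly(\lambda)$, and
$\Dec(\sk,z)$ outputs one message or $\bot$. We require
\emph{pseudorandomness}: no efficient adversary given $\pk$ distinguishes the
oracle $\Enc(\pk,\cdot)$, with non-negligible advantage, from an oracle that
returns a fresh uniform word on every query.

The code is \emph{robust} against a class if, for every channel in the class
and every message fixed before key generation, a fresh encoding sent through
the channel is decoded correctly with overwhelming probability. It is
\emph{sound} if every fixed string is decoded to $\bot$ with overwhelming
probability. Its \emph{rate} is the message length divided by $n$.
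\end{definition}

Adversaries are non-uniform, so our error bounds hold for the worst message at
each $\lambda$.

\begin{assumption}[Near-exponential LPN with few samples]\label{ass:lpn}
For every constant $\eta\in(0,1/2)$ there is a constant $\alpha>0$ with the
following property. Let $m=\lceil k^{1+\alpha}\rceil$, let
$G\in\F_2^{m\times k}$, $r\in\F_2^k$ and $u\in\F_2^m$ be uniform, and let $e$
have independent Bernoulli$(\eta)$ entries. For every constant $C$ and all
sufficiently large $k$, no circuit of size $2^{Ck/\log k}$ distinguishes
$(G,Gr+e)$ from $(G,u)$ with advantage $2^{-Ck/\log k}$.
\end{assumption}

The fastest attack we know with this many samples is that of
Lyubashevsky~\cite{Lyu}. It takes time $2^{O(k/\log\log k)}$, which leaves
almost a factor $\log k$ of room in the exponent. The restriction on samples
matters, since time $2^{O(k/\log k)}$ suffices when they are
unlimited~\cite{BKW}. The assumption is stronger in its exponent than the
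$2^{O(\sqrt k)}$-hardness used in~\cite{CG}, and slightly stronger than the
$2^{\Omega(k/\log k)}$-hardness with polynomially many samples used by Yu,
Zhang, Weng, Guo, and Li~\cite{YZWGL}.

\subsection{Regular blocks and templates}\label{sec:combinatorial}

Fix the margin $p$. Decreasing it if necessary, we assume that it is a power of
$1/2$, and we set
\begin{equation}\label{eq:constants}
A:=\frac{32}{p},\qquad
\kappa:=\frac{p}{4A^2},\qquad
\theta:=\frac{\kappa}{8},\qquad
\zeta:=\Big(\frac{p}{64A}\Big)^2.
\end{equation}
A \emph{geometry} is a pair $(K,t)$ of powers of four with $K\ge K_0$ and
$t\ge K^7$, where $K_0$ is a sufficiently large constant depending only on $p$.
It determines
\[
m:=Kt,\qquad J:=K^5,\qquad B:=m^{J+1}.
\]
Since $\log B=O(t^{5/7}\log t)$, we may choose $K_0$ so that every geometry
satisfies
\begin{equation}\label{eq:geometry}
1/K\le\kappa/2
\qquad\text{and}\qquad
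2J(B+1)\le2^{t/2}.
\end{equation}

The \emph{scales} are $w\in\{m,m^2,\dots,m^J\}$. At scale $w$, a word whose
length is a multiple of $B$ is cut into consecutive \emph{blocks} of length
$mw$, and each block is cut into $m$ \emph{windows} of length $w$. Given a
deletion pattern and a block, let $b_i$ be the number of survivors in its first
$i$ windows, and let $\Lambda:=b_m$. The block is \emph{regular} if
\[
\sum_{i=1}^m\Big|b_i-b_{i-1}-\frac{\Lambda}{m}\Big|\ \le\ \frac{mw}{K^2}.
\]

\begin{lemma}[Most blocks are regular]\label{lem:regular}
Fix any deletion pattern on a word of length $B$. A uniformly random block at a
uniformly random scale is irregular with probability at most $1/K$.
\end{lemma}
\begin{proof}
Pick a uniform position. Cut the word into consecutive intervals of length
$m^j$, and let $\rho_j$ be the density of survivors in the interval containing
that position. Given the interval of length $m^{j+1}$, the conditional mean of
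$\rho_j$ is $\rho_{j+1}$. Hence
\[
\sum_{j=1}^J\E(\rho_j-\rho_{j+1})^2=\E\rho_1^2-\E\rho_{J+1}^2\le1.
\]
On an irregular block at scale $m^j$, the mean of $|\rho_j-\rho_{j+1}|$ exceeds
$K^{-2}$, so its mean square exceeds $K^{-4}$. The probability in question is
therefore at most $K^4/J=1/K$.
\end{proof}

A \emph{template} at scale $w$ is a sequence of integers
$0=\phi_0\le\phi_1\le\dots\le\phi_m\le mw$. It \emph{fits} a block if
\[
b_i\le\phi_i\le\min\{b_i+2\zeta w,\ \Lambda\}\qquad(0\le i\le m).
\]
In particular, $\phi_m=\Lambda$. The next lemma says that a regular block can
be aligned by guessing only $1/K$ bits per window.

\begin{lemma}[Few templates suffice]\label{lem:templates}
For each scale $w$ there is a set $\Phi_w$ of at most $2^t$ templates, which
can be listed in time $2^{O(t)}$, such that every regular block at scale $w$ is
fitted by a member of $\Phi_w$. This member, the block's \emph{canonical
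template}, is efficiently computable from $b_1,\dots,b_m$.
\end{lemma}
\begin{proof}
Put $\xi_i:=(b_i-i\Lambda/m)/(\zeta w)$. Regularity gives
$\sum_i|\xi_i-\xi_{i-1}|\le t/(\zeta K)$. Let $d_0:=0$. For $i\ge1$, let
$d_i:=d_{i-1}$ if $|\xi_i-d_{i-1}|\le1$, and otherwise let $d_i$ be $\xi_i$
rounded to the nearest integer. Then $|d_i-\xi_i|\le1$ for all $i$.

Suppose that $d$ changes at $i$, and let $i'$ be the preceding change, or $0$
if there is none. Then $|d_{i'}-\xi_{i'}|\le1/2$ and $|\xi_i-d_{i'}|>1$, so
$|\xi_i-\xi_{i'}|>1/2$. It follows that
$|d_i-d_{i'}|\le|\xi_i-\xi_{i'}|+1\le3|\xi_i-\xi_{i'}|$. Summing over the
changes,
\[
\sum_i|d_i-d_{i-1}|\ \le\ V:=\frac{3t}{\zeta K}.
\]
The integer $\psi_i:=\lfloor i\Lambda/m+\zeta w(d_i+1)\rfloor$ lies in
$[b_i,b_i+2\zeta w]$. Because $b$ is nondecreasing, the template
\[
\phi_i:=\min\{\Lambda,\ \max\{0,\psi_1,\dots,\psi_i\}\}
\]
fits the block. It depends only on $(\Lambda,d)$. Let $\Phi_w$ consist of the
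templates given by this formula for all $0\le\Lambda\le mw$ and all integer
sequences $d$ with $d_0=0$ and total variation at most $V$. The number of these
sequences is at most
\[
2^V\binom{m+V}{V}\le\big(6(1+m/V)\big)^V\le(12K^2)^{3t/(\zeta K)}\le2^{t/2}
\]
when $K_0$ is large enough. By~\eqref{eq:geometry} there are at most $2^{t/2}$
values of $\Lambda$.
\end{proof}

\section{Main alignment lemma and the seed code}\label{sec:seed}

\subsection{Alignment lemma}

Let $\clip$ denote the projection of $\mathbb R$ onto $[-1,1]$. The
\emph{bias} at scale $w$ of a string $y$ of any length is
\[
F_w(y):=\clip\Big(\frac{1}{A\sqrt w}\sum_jy_j\Big).
\]
This is an odd function of $y$, and it is $0$ on the empty string. A template
$\phi$ turns a string $z$ of length at least $\phi_m$ into the vector
$Y_{w,\phi}(z)\in[-1,1]^m$ whose $i$th entry is
$F_w(z_{\phi_{i-1}+1}\cdots z_{\phi_i})$.

\begin{definition}[Good block]\label{def:good}
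Consider a block at scale $w$ with image $z$, and let $f\in[-1,1]^m$ list the
biases of its windows. The block is \emph{good} if it is regular and its
canonical template $\phi$ satisfies
$\langle f,Y_{w,\phi}(z)\rangle\ge3\theta$.
\end{definition}

Goodness is efficiently decidable from the symbols and actions inside the
block. A good block has a nonempty image.

\begin{lemma}[Alignment Lemma]\label{lem:align}
Fix a geometry and let $n$ be a multiple of $B$. Let a delayed channel whose
margin is always at least $p$ act on a uniform word of length $n$. Except with
probability $\exp(-\kappa^2n/(8B))$, the fraction of good blocks, averaged over
the $J$ scales, is at least $\kappa$.
\end{lemma}
\begin{proof}
First consider an arbitrary delayed channel on a uniform word of length $B$.
Let $\pi$ be its margin and let $g$ be the fraction of good blocks averaged
over scales. We claim that
\begin{equation}\label{eq:chunk}
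\E g\ \ge\ A^{-2}(\E\pi-p/2).
\end{equation}

\emph{One window.} For a window $W$ at scale $w$, put
\[
X:=\frac1{\sqrt w}\sum_{j\in W}x_j,\qquad
Z:=\frac1{\sqrt w}\sum_{j\in W}a_jx_j.
\]
If $i\ne j$, then $x_{\max\{i,j\}}$ is independent of the other two factors of
$x_ia_jx_j$, because of the delay. Hence $\E[XZ]=\E\pi_W$, where $\pi_W$ is the
margin on $W$.

The partial sums $U_j$ of the terms $a_jx_j$ within $W$ satisfy
$\E U_j^2\le j$ and $\E U_j^4\le\E U_{j-1}^4+6(j-1)+1$. Thus $\E Z^2\le1$ and
$\E Z^4\le3$, and the same bounds hold for $X$. Put $\bar X:=A\clip(X/A)$ and
$\bar Z:=A\clip(Z/A)$. Since $|X-\bar X|\le X^2/A$, we have
$\|X-\bar X\|_2\le2/A$, and likewise for $Z$. By Cauchy--Schwarz,
$|\E[XZ]-\E[\bar X\bar Z]|\le4/A=p/8$. Therefore
\begin{equation}\label{eq:window}
\E\big[\clip(X/A)\clip(Z/A)\big]\ \ge\ A^{-2}(\E\pi_W-p/8).
\end{equation}

\emph{One block.} Let $X_i,Z_i$ be these variables for the $i$th window of a
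block. Append fresh uniform symbols to the output. For $0\le i\le m$, let
$\sqrt w\,H_i$ be the largest absolute value, over $0\le s\le2\zeta w$, of the
sum of the first $s$ output symbols after the block's first $i$ windows have
been processed. Lemma~\ref{lem:uniform} and Doob's inequality give
$\E H_i^2\le8\zeta$, so $\E H_i\le3\sqrt\zeta$.

Every fitting template satisfies
$|Y_{w,\phi}(z)_i-\clip(Z_i/A)|\le(H_{i-1}+H_i)/A$, where $z$ is the image of
the block. This bound is pointwise, so the template may depend on the whole
block. Consequently
\[
Q:=\frac1m\sum_{i=1}^m\Big(\clip(X_i/A)\clip(Z_i/A)-\frac{H_{i-1}+H_i}{A}\Big)
\]
is at most $\langle f,Y_{w,\phi}(z)\rangle$ for every fitting $\phi$. Since
also $Q\le1$,
\[
Q\ \le\ \mathbf1[\text{good}]+\mathbf1[\text{irregular}]+3\theta.
\]
By~\eqref{eq:window} and $6A\sqrt\zeta\le p/8$, we have
$\E Q\ge A^{-2}(\E\pi'-p/4)$, where $\pi'$ is the margin on the block. Average
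over blocks and scales and apply Lemma~\ref{lem:regular}. This gives
\[
\E g\ \ge\ A^{-2}(\E\pi-p/4)-1/K-3\theta.
\]
As $1/K+3\theta\le\kappa=A^{-2}p/4$, the claim~\eqref{eq:chunk} follows.

\emph{The whole word.} Cut the word into $n/B$ chunks of length $B$.
Conditional on the coins and the earlier chunks, the channel acts on the next
chunk as a delayed channel on a uniform word. By~\eqref{eq:chunk}, the values
of $g-A^{-2}(\pi-p/2)$ on successive chunks are the increments of a
submartingale, and they lie in $[-2,2]$. By Azuma's inequality their average is
at least $-\kappa$, except with the stated probability. The average of $\pi$ is
at least $p$, so the average of $g$ is then at least $A^{-2}p/2-\kappa=\kappa$.
\end{proof}

\subsection{Hidden parity checks}\label{sec:checks}

Set $\eta:=\theta/4$ and take $\alpha$ from Assumption~\ref{ass:lpn}. We may
assume that $\alpha$ is rational and at most $1/7$. Let $t$ be the least power
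of four that is at least $\log\lambda$, and let $K$ be the greatest power of
four that is at most $t^\alpha$. For large $\lambda$ this is a geometry, which
we use for the rest of this section. Put
\[
k:=\tfrac14\,t\log K.
\]
Then $m\le k^{1+\alpha}$ and $k/\log k=\Theta(\log\lambda)$. By the assumption,
efficient adversaries have negligible advantage against LPN with parameters
$(m,k,\eta)$. We also have $2^{O(t)}=\poly(\lambda)$, whereas $2^{-k}$ and
$2^{-\Omega(m)}$ are negligible.

A \emph{check} is a tuple $h\in[m]^t$. Let $\bar h\in\F_2^m$ be the indicator
of the indices that occur in $h$ an odd number of times, and put
$\chi_h(y):=\prod_{j=1}^ty_{h_j}$. To sample a \emph{planted pair} $(G,h)$,
choose $h$ uniformly and then choose $G\in\F_2^{m\times k}$ uniformly subject
to $\bar h^\top G=0$. To sample a \emph{reversed pair}, choose $G$ uniformly
and then choose $h$ uniformly subject to the same equation, which has solutions
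because $t$ is even. Reversed pairs appear only in the analysis.

\begin{lemma}[Hiding and positivity]\label{lem:check}
A planted pair has $\bar h=0$ with probability at most $2^{-2k}$, and it is
within statistical distance $2^{-k}$ of a reversed pair. For all but a $2^{-k}$
fraction of matrices $G$, the reversed distribution satisfies
\begin{equation}\label{eq:positive}
\E[\chi_h(y)\mid G]\ \ge\ \tfrac12\big\langle(-1)^{Gr},y\big\rangle^t\ \ge\ 0
\qquad\text{for all }y\in\mathbb R^m,\ r\in\F_2^k.
\end{equation}
\end{lemma}
\begin{proof}
If $\bar h=0$, then the entries of $h$ can be split into equal pairs. For
uniform $h$ this has probability at most
$t^{t/2}m^{-t/2}=K^{-t/2}=2^{-2k}$.

Write $c_r:=(-1)^{Gr}$. Then
$\mathbf1[\bar h^\top G=0]=2^{-k}\sum_r\chi_h(c_r)$, so for uniform $h$,
\begin{equation}\label{eq:fourier}
\E_h\big[\chi_h(y)\,\mathbf1[\bar h^\top G=0]\big]
=2^{-k}\sum_r\langle c_r,y\rangle^t.
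\end{equation}
Every term is nonnegative because $t$ is even. Let $D(G)$ be the sum on the
right when $y$ is the all-ones vector, so that
$\Pr_h[\bar h^\top G=0]=2^{-k}D(G)$. The term $r=0$ shows that $D(G)\ge1$. For
uniform $G$, each other term has mean $\Pr[\bar h=0]$. Hence
$\E[D(G)-1]\le2^{-k}$, and $D(G)\le2$ for all but a $2^{-k}$ fraction of
matrices. Dividing~\eqref{eq:fourier} by $2^{-k}D(G)$ now
proves~\eqref{eq:positive}.

A pair with $\bar h\ne0$ and $\bar h^\top G=0$ has planted probability
$m^{-t}2^{k-mk}$. Its reversed probability is this number divided by $D(G)$,
and so is no larger. The statistical distance is therefore at most the reversed
probability that $\bar h=0$, which is at most $2^k\cdot2^{-2k}$.
\end{proof}

\begin{lemma}[Masking]\label{lem:mask}
Take polynomially many independent planted pairs and a fixed subset $I$ of
them. For each pair in $I$, draw polynomially many vectors $c=(-1)^{Gr+e}$ with
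fresh $r$ and $e$. Given all the matrices and all the checks outside $I$, these
vectors are computationally indistinguishable from independent uniform vectors.
\end{lemma}
\begin{proof}
The checks in $I$ are not revealed. By Lemma~\ref{lem:check}, we may make the
matrices in $I$ uniform in both distributions at negligible cost. Now replace
the vectors one at a time. Each step is a single LPN instance, and the
reduction can sample everything else itself.
\end{proof}

\subsection{A code for short seeds}\label{sec:seedcode}

We may assume that $1/\varepsilon$ is an integer. Put
\[
\nu:=(\theta/4)^t,\qquad \tau:=\kappa\nu/2,
\]
and choose $\ell$, $S$ and $n$, in this order, as the least powers of two with
\begin{equation}\label{eq:lengths}
\ell\ge\lambda,\qquad S\ge\lambda B/\tau^2,\qquad
n^\varepsilon\ge(\ell S/\tau)^3.
\end{equation}
All three are polynomial in $\lambda$. A word is cut into $N:=n/S$
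\emph{segments} of length $S$. The code below transmits a seed
$\mu\in\bits^\ell$. It leaves about half of the segments free to carry a
\emph{filler} $v\in\signs^n$, which will hold the payload in
Section~\ref{sec:rate}.

For a check $h$ and a string $y\in\signs^{2S}$, define
\begin{equation}\label{eq:statistic}
\Psi_h(y):=\frac1S\sum_{u=0}^{S-1}\ \frac1{J2^t}\sum_w\sum_{\phi\in\Phi_w}
\chi_h\big(Y_{w,\phi}(y_{u+1}\cdots y_{u+B})\big)\ \in[-1,1].
\end{equation}
We say that $h$ \emph{fires} on $y$ if $\Psi_h(y)\ge\tau$.

\begin{construction}[Seed code]\label{con:seed}\leavevmode
\begin{description}
\item[Keys.] For every $(s,i,\beta)\in[N]\times[\ell]\times\bits$, sample an
independent planted pair $(G_{s,i,\beta},h_{s,i,\beta})$. The matrices are
public and the checks are secret.

\item[Encoding $\mu$ with filler $v$.] Independently for each segment $s$,
choose a uniform scale $w_s$ and a label $i_s$. The label is $0$ with
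probability $1/2$ and is otherwise uniform in $[\ell]$. If $i_s=0$, the segment
is \emph{idle} and is copied from $v$. If $i_s=i\ge1$, fill each of its blocks
at scale $w=w_s$ as follows. Draw a fresh vector $c=(-1)^{Gr+e}$ with
$G=G_{s,i,\mu_i}$. Then, independently for each $j\in[m]$, let the $j$th window
be $y\in\signs^w$ with probability
\begin{equation}\label{eq:tilt}
2^{-w}\big(1+c_jF_w(y)\big).
\end{equation}

\item[Decoding.] Append $2S$ fresh uniform symbols to the received word. For
each $(i,\beta)$, count the starting positions of substrings of length $2S$ on
which at least one of $h_{1,i,\beta},\dots,h_{N,i,\beta}$ fires. Output as
$\mu_i$ the value of $\beta$ with the larger count, taking $0$ in a tie.
\end{description}
\end{construction}

To sample from~\eqref{eq:tilt}, draw a uniform $y'$ and a sign $c'$ of mean
$F_w(y')$, and output $c_jc'y'$. All probabilities involved are dyadic, and all
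three algorithms run in polynomial time.

The \emph{masked encoder} is the same encoder with every vector $c$ replaced by
a uniform one. It does not use $\mu$ or the keys. When $c_j$ is uniform, the
window $y$ in~\eqref{eq:tilt} is uniform and $\E[c_j\mid y]=F_w(y)$.

\begin{lemma}[No false firing]\label{lem:null}
If $\bar h\ne0$, then $h$ fires on a uniform string with probability at most
$B\exp(-\lambda/2)$.
\end{lemma}
\begin{proof}
The entries of $Y_{w,\phi}$ depend on disjoint intervals, so they are
independent, and each is symmetric about $0$. Some index occurs in $h$ an odd
number of times, so every $\chi_h$ in~\eqref{eq:statistic} has mean zero. Group
the offsets $u$ by their residue modulo $B$. Each class contributes $S/B$
independent terms in $[-1,1]$. By Hoeffding's inequality, their average reaches
$\tau$ with probability at most $\exp(-\tau^2S/(2B))\le\exp(-\lambda/2)$. Take
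a union bound over the classes.
\end{proof}

\begin{proposition}[Seed recovery]\label{prop:seed}
Suppose Assumption~\ref{ass:lpn} holds. Let $(\mu,v)$ be efficiently samplable
and independent of the keys, and suppose that $v$ on its own is computationally
indistinguishable from uniform. For every channel in $\Dpk$,
Construction~\ref{con:seed} recovers $\mu$ with overwhelming probability.
\end{proposition}
\begin{proof}
Let $z$ be the output of the delayed stage, followed by the decoder's $2S$
fresh symbols. Let $g_s$ be the fraction of good blocks in segment $s$ at its
scale $w_s$. Consider three events.
\begin{enumerate}
\item[(E1)] For every $i\in[\ell]$,
$\ \sum_{s:\,i_s=i}(g_s-\kappa/2)\ge\kappa N/(8\ell)$.
\item[(E2)] In every segment $s$ that is not idle, every good block at scale
$w_s$ satisfies $\langle c,Y\rangle\ge2\theta$. Here $c$ is the block's vector,
and $Y$ is read from its image with the canonical template.
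\item[(E3)] No check $h_{s,i,\beta}$ with $\beta\ne\mu_i$ fires on a substring
of $z$.
\end{enumerate}

\emph{The ideal experiment.} Use the masked encoder and a uniform filler. The
transmitted word $x$ is then uniform and independent of the keys, labels and
scales. By the Alignment Lemma, with overwhelming probability the fraction of
good blocks averaged over scales is at least $\kappa$. Fix a word $x$ and
actions for which this holds. Over the labels and scales, the sum in (E1) is a
sum of $N$ independent terms in $[-1,1]$, with mean at least
$\kappa N/(4\ell)$. Since $N/\ell^2\ge\lambda$, Hoeffding's inequality gives
(E1) with overwhelming probability.

Next fix the labels and scales as well. The entries of a block's vector $c$ are
still independent, with mean vector $f$, and $Y$ is fixed. A good block has
$\langle f,Y\rangle\ge3\theta$, so it violates (E2) with probability at most
$\exp(-\theta^2m/2)$. This is negligible, and there are at most $n$ blocks.

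Finally, fix only the keys. By Lemma~\ref{lem:uniform}, $z$ is a prefix of a
uniform string of length $n+2S$. By Lemmas~\ref{lem:check}
and~\ref{lem:null}, with overwhelming probability no check at all fires on a
substring of $z$. Call this event (E3$'$).

\emph{Transfer to the real experiment.} The events (E1), (E2) and (E3$'$) can
be tested efficiently, and neither they nor the masked encoder refer to $\mu$.
They therefore remain overwhelmingly likely when the uniform filler is replaced
by $v$. The event (E3$'$) implies (E3). For fixed $(\mu,v)$, one can run the
encoder and the channel, and test (E1)--(E3), from the matrices, the checks
with $\beta\ne\mu_i$, and a supply of vectors $c$ for the other keys. By
Lemma~\ref{lem:mask}, all three events hold with overwhelming probability for
the real encoder.

\emph{The correct checks fire.} At negligible cost, replace all planted pairs
by reversed pairs. Condition on the matrices, on $(\mu,v)$, on the coins of the
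encoder and the channel, and on the appended symbols. This fixes $z$. Neither
the encoder nor the channel reads a check, so the checks remain independent,
each with its reversed distribution given its matrix. With overwhelming
probability the conditioned data satisfy (E1) and (E2), every matrix
satisfies~\eqref{eq:positive}, and every noise vector $e$ has weight at most
$2\eta m$. Assume that all of this holds.

Fix $i$ and a segment $s$ with $i_s=i$ and $g_s>0$. Let $(G,h)$ be the pair
with index $(s,i,\mu_i)$, and let $y^{(s)}$ be the substring of $z$ of length
$2S$ that starts where the image of the segment starts. For each good block of
the segment,
\[
\big\langle(-1)^{Gr},Y\big\rangle\ \ge\ \langle c,Y\rangle-4\eta\ \ge\ \theta.
\]
There are at least $g_sS/B$ good blocks. Their images are nonempty, so they
start at distinct offsets $u<S$ in $y^{(s)}$. By~\eqref{eq:positive}, each good
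block contributes a term of mean at least $\theta^t/2$
to~\eqref{eq:statistic}. All other terms, including those with a wrong scale,
offset or template, have nonnegative mean. Using~\eqref{eq:geometry},
\[
\E\,\Psi_h(y^{(s)})\ \ge\ \frac{g_s\,\theta^t}{2BJ\,2^t}\ \ge\ \nu g_s.
\]
Since $\Psi_h\le\tau+\mathbf1[\Psi_h\ge\tau]$, the check fires on $y^{(s)}$
with probability at least $\nu(g_s-\kappa/2)$.

These events are independent for different $s$. Omitting the segments with
$g_s=0$ only increases the sum in (E1), so the expected number that occur is at
least $\nu\kappa N/(8\ell)=\tau N/(4\ell)$. By a Chernoff bound
and~\eqref{eq:lengths}, at least $\tau N/(8\ell)$ of them occur with
overwhelming probability. The strings $y^{(s)}$ start at distinct positions. So
the count for $(i,\mu_i)$ on $z$ is at least $\tau N/(8\ell)$, while by (E3)
the count for $(i,1-\mu_i)$ is $0$.

\emph{The final edits.} One edit destroys at most $2S$ substrings of length
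$2S$ and creates at most $2S$, so it changes each count by at most $2S$.
By~\eqref{eq:lengths}, $4Sn^{1-\varepsilon}<\tau N/(8\ell)$ for large
$\lambda$. The correct count therefore remains the larger one for every $i$.
\end{proof}

\section{Constant rate}\label{sec:rate}

Once the decoder has the seed, it shares a pseudorandom codebook with the
encoder. We apply the Alignment Lemma a second time, now with constant
parameters, to recognise the entries of this codebook in the received word.

We need a pseudorandom generator of polynomial stretch. The LPN distribution of
Section~\ref{sec:checks} is efficiently samplable and computationally
indistinguishable from uniform. It is statistically far from uniform because
$k/m\to0$. By a theorem of Goldreich~\cite{Gol}, such a distribution yields
pseudorandom generators.

Fix a constant geometry $(K',t')$ with $K'\ge4/(\theta\kappa)^2$ and
$t'=K'^7$, and write $m',J',B',\Phi'_w$ for its parameters. In this section,
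scales, blocks and goodness refer to this geometry. Let $L$ be the least power
of two that is at least $4B'\log n$. Then $B'$ divides $L$, and $L$ divides $S$
for large $\lambda$. Cut the word into $P:=n/L$ \emph{pieces} of length $L$.

\begin{definition}[Matching]\label{def:match}
Let $y\in\signs^L$ and let $z$ be a string. A \emph{reading} of $y$ in $z$
chooses a scale $w$, a starting position in $z$, and one instruction for each
of the $R:=L/(m'w)$ blocks of $y$ in turn. An instruction does one of two
things.
\begin{enumerate}
\item It advances in $z$ by between $0$ and $m'w$ symbols, and scores $0$.
\item It chooses $\phi\in\Phi'_w$, advances over the string $z'$ formed by the
next $\phi_{m'}$ symbols, and scores $\langle f,Y_{w,\phi}(z')\rangle$, where
$f$ lists the window biases of the block.
\end{enumerate}
We say that $y$ \emph{matches} $z$ if some reading that stays inside $z$ has
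total score at least $\theta\kappa R$.
\end{definition}

There are at most $2^{t'}+B'+1\le\exp(t')$ instructions. Matching can therefore
be decided by exhaustive search in time $\poly(n,|z|)$.

\begin{lemma}[Unrelated strings rarely match]\label{lem:match}
For large $n$ and fixed $z$ with $|z|\le2n$, a uniform $y\in\signs^L$ matches
$z$ with probability at most $n^{-2}$.
\end{lemma}
\begin{proof}
For a fixed reading, $m'$ times the score is a sum of $m'R$ independent terms
of mean zero in $[-1,1]$. By Hoeffding's inequality, the score reaches
$\theta\kappa R$ with probability at most
$\exp(-(\theta\kappa)^2m'R/2)\le\exp(-2t'R)$. For a given scale and starting
position there are at most $\exp(t'R)$ readings, so one of them succeeds with
probability at most $\exp(-t'R)\le\exp(-L/B')\le n^{-4}$. There are at most
$J'(2n+1)$ choices of scale and starting position.
\end{proof}

Let $\F$ be the field with $n$ elements. Fix a Reed--Solomon code over $\F$ of
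length $P$ and dimension $\kappa P/32$. Its errors-and-erasures decoder
succeeds whenever the number of correct symbols exceeds the number of incorrect
symbols by at least the dimension.

\begin{construction}[Constant-rate code]\label{con:full}\leavevmode
\begin{description}
\item[Keys.] Sample keys for the seed code, and add the same uniform
$\lambda$-bit tag to $\pk$ and $\sk$.

\item[Encoding.] A message $M$ has $(\kappa P/32)\log n-\lambda$ bits. Encode
the tag followed by $M$ as a Reed--Solomon codeword $(q_1,\dots,q_P)$. Draw a
uniform seed $\mu\in\bits^\ell$, and expand it with the generator into a table
$T:[P]\times\F\to\signs^L$. Output the seed-code encoding of $\mu$ with filler
$v:=T(1,q_1)\cdots T(P,q_P)$.

\item[Decoding.] Run the seed decoder and recompute $T$. For each $j$, if
exactly one entry $T(j,q)$ matches the received word, take that $q$ as the
$j$th symbol, and otherwise declare an erasure. Run the Reed--Solomon decoder.
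If its output begins with the tag, return the remainder. Otherwise return
$\bot$.
\end{description}
\end{construction}

\begin{theorem}[No deletion ceiling for delayed channels]\label{thm:main}
Suppose Assumption~\ref{ass:lpn} holds. For all constants
$p,\varepsilon\in(0,1]$ there is a sound binary public-key PRC that is robust
against $\Dpk$ and whose rate, for large $\lambda$, is at least a positive
constant depending only on $p$. In particular, for all constants
$\delta,\sigma\ge0$ with $\delta+2\sigma<1$, some such code corrects every
efficient delayed channel that makes at most $\delta n$ deletions and
$\sigma n$ flips.
\end{theorem}
\begin{proof}
We use Construction~\ref{con:full}.

\emph{Rate and soundness.} Since $L<8B'\log n$ and $\lambda=o(n)$, the rate is
at least $\kappa/(256B')-o(1)$. On a fixed received string, the output of the
Reed--Solomon decoder is independent of the tag. It therefore begins with the
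tag with probability at most $2^{-\lambda}$.

\emph{Pseudorandomness.} Apply Lemma~\ref{lem:mask} with $I$ equal to the set
of all pairs, so that every query is answered by the masked encoder. Each seed
is now used only to generate its table, and we may replace the tables by
uniform ones, one at a time. Every answer is then a fresh uniform word.

\emph{Robustness.} Fix the message and the tag. The filler consists of distinct
entries of $T$, so it is pseudorandom. By Proposition~\ref{prop:seed}, the
decoder recovers $\mu$ with overwhelming probability. It remains to show that
the later steps succeed when they are given the true table. This event can be
tested efficiently without the secret checks. By the same two replacements as
above, we may assume that the encoder is masked and that $T$ is uniform. The
transmitted word is then uniform and independent of the keys and labels.

Call a piece \emph{rich} if, at some scale, at least a $\kappa/2$ fraction of
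its blocks are good. By the Alignment Lemma, at least $\kappa P/2$ pieces are
rich with overwhelming probability. Given the word and the actions, each of the
$N$ segments is idle independently with probability $1/2$, and each contains
$P/N$ pieces. By Hoeffding's inequality, at least $\kappa P/8$ rich pieces lie
in idle segments with overwhelming probability. The second stage of the channel
disturbs the images of at most $n^{1-\varepsilon}\le\kappa P/32$ pieces.

At least $3\kappa P/32$ pieces are therefore rich, idle and undisturbed. If
piece $j$ is one of them, then it equals $T(j,q_j)$ and its image is a
substring of the received word. Read it at a scale that witnesses richness,
using the canonical template on good blocks and skipping the images of the
others. The score is at least $3\theta\cdot\kappa R/2$, so $T(j,q_j)$ matches.

Call $j$ \emph{confused} if $T(j,q)$ matches for some $q\ne q_j$. These entries
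are independent of one another and of the received word. By
Lemma~\ref{lem:match}, given the received word, the indices are confused
independently, each with probability at most $1/n$. With overwhelming
probability, at most $\kappa P/32$ of them are confused.

At most $\kappa P/32$ decoded symbols are then incorrect, and at least
$2\kappa P/32$ are correct. The difference is at least the dimension
$\kappa P/32$, so the Reed--Solomon decoder returns the tag and $M$. For the
last assertion of the theorem, take $p=1-\delta-2\sigma$.
\end{proof}

\section{Scope of the alignment argument}\label{sec:scope}

Both the positive margin and the delay in Theorem~\ref{thm:main} are needed.
Neither of the following results uses Assumption~\ref{ass:lpn}.

\begin{proposition}[The margin condition]\label{prop:margin}
Let $\delta,\sigma\in[0,1]$ be constants with $\delta+2\sigma>1$. No binary
code with at least two messages and $n\to\infty$ is robust against all
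efficient delayed channels that make at most $\delta n$ deletions and
$\sigma n$ flips.
\end{proposition}
\begin{proof}
Delete the first $\lfloor\delta n\rfloor$ symbols, and flip each remaining
symbol with probability $1/2$ for as long as the budget allows. Since
$(1-\delta)/2<\sigma$, the budget prevents a flip only with probability $o(1)$.
For every message, the output is within statistical distance $o(1)$ of a
uniform string independent of the keys.
\end{proof}

\begin{theorem}[A ceiling for online channels]\label{thm:online}
For every constant $\delta\in(1/3,1]$, no binary public-key PRC with at least
two messages and a single-valued decoder is robust against all efficient online
channels that know the public key and delete at most $\delta n$ symbols.
\end{theorem}
\begin{proof}
We follow the collision argument of~\cite{DL}, with a greedy common subsequence
in place of the longest one. Put $R:=\lceil(1-\delta)n\rceil$. Given words
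$x^0,x^1\in\signs^n$, run $R$ rounds. In round $j$, the word $x^{j\bmod2}$
\emph{leads}. Its next unread symbol becomes $z_j$, and the other word is read
up to and including its next occurrence of $z_j$. The procedure
\emph{succeeds} if it completes all $R$ rounds within the two words.

For independent uniform words, a word uses one symbol when it leads and a
geometric number of symbols, of mean two, when it follows. By the law of large
numbers each word needs $3R/2+o(n)$ symbols with probability $1-o(1)$. Since
$3(1-\delta)/2<1$, the success probability tends to $1$. It is also positive
for every $n$, because equal words succeed. Hence it is at least a constant
$c_0>0$ for all $n$. By pseudorandomness, it is at least $c_0-\negl(\lambda)$
for independent encodings of two fixed messages $M_0\ne M_1$.

The channel $C_\beta$ treats its input as $x^\beta$ and samples
$x^{1-\beta}\leftarrow\Enc(\pk,M_{1-\beta})$ in advance. It runs the procedure,
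keeps the input symbols that are matched to $z_1,\dots,z_R$, and deletes the
rest. It stops deleting if the partner runs out or if it has made
$n-R\le\delta n$ deletions. Neither rule alters the output when the procedure
succeeds. The channel is online. When its input leads, the next symbol is kept.
When its input follows, the partner has already determined $z_j$, so each
decision needs only the current symbol.

Couple the two decoding experiments so that they share the keys and the
decoder's coins, and so that each channel's partner is the other channel's
input. Each experiment keeps its own distribution. When the procedure succeeds,
both channels output $z_1\cdots z_R$, and at most one message is decoded
correctly. The two success probabilities therefore sum to at most
$2-c_0+\negl(\lambda)$, which contradicts robustness.
\end{proof}

Theorem~\ref{thm:main} is a feasibility result. The rate is a small constant,
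and the degree of the polynomial $n(\lambda)$ is large and grows as $p$ or
$\varepsilon$ decreases. Exhaustive search over the LPN secret distinguishes
the code in time $2^k\poly(\lambda)=\lambda^{O(\log\log\lambda)}$. Against a
channel that sees symbols before acting on them, or that inserts symbols of its
choice, we prove robustness only to $n^{1-\varepsilon}$ edits. In particular,
we do not show that either of the ceilings $1/3$ and $1-\gamma_2$ is attained.

\section{Conclusion and open problems}\label{sec:conclusion}

Under Assumption~\ref{ass:lpn}, binary public-key PRCs of constant rate
tolerate every deletion fraction below $1$ from efficient channels with one
symbol of delay, and hence from oblivious channels. With flips, the achievable
region is $\delta+2\sigma<1$, up to its boundary. A channel that reads the
current symbol imposes a ceiling of $1/3$, and one that reads the whole
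codeword imposes the ceiling $1-\gamma_2$ of~\cite{DL}.

It would be interesting to obtain Theorem~\ref{thm:main} from
$2^{O(\sqrt k)}$-hardness of LPN, or with subexponential security. Other
questions are to find the optimal rate against delayed channels, and to decide
whether LPN yields a binary PRC for any constant fraction of online deletions.

\section*{AI Disclosure}
This manuscript, including its proofs, was produced by an AI system.

\end{document}
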